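\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}

\title{Backup Plan Constrained Model Predictive Control\\ with Sharp Worst-Case Stability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how much weight backup plan constrained model predictive control (MPC) can give to alternative missions while the primary destination remains asymptotically stable. We show that the stability theorem of Tao et al.\ fails as stated, for every horizon, and we replace it by a stronger one. Given a positive definite primary cost and a local terminal condition for the primary mission alone, a new weight design is recursively feasible and stabilizing for any requested weights that vanish at the destination, and for any inexact solver. If the state constraint set is control invariant, the design never cuts the weights below an explicit horizon-independent floor, whose constant is optimal in the worst case. For exact minimization, we determine the worst-case stability threshold of every continuous weight profile, over all nonlinear problems with given cost bounds on a convex state set. Using the running minimum of the profile raises this threshold by a factor of at least half the horizon. Finally, for linear systems with convex data and a quadratic primary cost, all weights below a small horizon-independent multiple of the distance to the destination give exponential stability on a prescribed sublevel set of the primary cost. This linear order is optimal.
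\end{abstract}

\section{Introduction}
An aircraft on a long crossing is routed past airports at which it does not intend to land. A path planner that accounts for such sites faces a conflict. If they count for too little, the route ignores them. If they count for too much, the vehicle may linger near them and never arrive. Backup plan constrained MPC \cite{kim,tao} expresses this conflict through a weight vector. It plans a trajectory to the primary destination, adds a diversion to each alternative destination from each intermediate predicted state, and minimizes a weighted sum of the mission costs.

The main theorem of Tao et al.\ \cite[Theorem 3]{tao} asserts asymptotic stability for one design of the weights. It requires a global terminal condition and sufficiently small alternative weights. The design discards the alternatives permanently once the prediction ends near the primary destination, and the analysis uses exact minimizers. Moreover, the shifted input sequence in its proof is not an admissible candidate. Section~\ref{sec:example} shows that the conclusion can fail under the stated hypotheses.

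In multi-objective MPC, stability is well understood when all costs vanish at a common equilibrium \cite{bemporad,herrmann}. For conflicting objectives, Zavala \cite{zavala} and Eichfelder et al.\ \cite{eichfelder} obtain stability by adding a descent constraint on one cost. Soloperto et al.\ \cite{soloperto} relax such a constraint in favor of a secondary objective. Sums of a stabilizing and an economic cost are treated in \cite{alessandretti}, which proves ultimate bounds, and in \cite{maree}, which adapts the weight online. These are sufficient conditions for problems with a single predicted trajectory. They do not say which weights a branching prediction can tolerate. A complementary approach keeps the alternative sites reachable through safety filters \cite{lishkova}. Like \cite{tao}, we treat the alternatives through their costs and do not certify their reachability.

We keep the optimization problem of \cite{tao}, allow an optional terminal set, and prove three results. All assume a positive definite primary cost and a local terminal condition for the primary mission.
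\begin{enumerate}
\item A weight design with one solver call per step is stabilizing with no smallness condition, no second phase, no descent constraint in the optimization, and no accuracy requirement on the solver (Theorem~\ref{thm:main}). The requested weights need only vanish at the destination. On a control invariant state set, the design also has a worst-case optimal guarantee on the weight it retains.
\item For exact minimization, we characterize, up to the case of equality, the periodic orbits that can occur among problems with given cost bounds on a convex state set (Theorem~\ref{thm:cycle}). This gives matching necessary and sufficient conditions for memoryless weights and for running-minimum weights, with explicit constants for every horizon (Theorem~\ref{thm:threshold}). We know of no earlier conditions of this kind.
\item The worst-case threshold for memoryless weights decays like $1/N$ in the horizon $N$. Under quadratic growth and a local steering property, a horizon-independent threshold holds for exact minimizers and arbitrarily varying weights (Theorem~\ref{thm:uniform}).
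\end{enumerate}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:stability} proves the first two results, and Section~\ref{sec:uniform} proves the third. Section~\ref{sec:example} contains the counterexample.

\section{Formulation of the Feasibility Maximization Problem}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\XX\subset\RR^{n_x},\quad u_k\in\UU\subset\RR^{n_u}.
\end{equation}
Here $f$ is continuous, $f(0,0)=0$, and $\XX$ and $\UU$ are compact and contain the origin. The primary destination is $p^0=0$, and the alternative destinations are $p^1,\dots,p^m$. Mission $i$ has running cost $L^i$ and terminal cost $F^i$. The horizon is $N\ge2$. The norm $\|\cdot\|$ is Euclidean, $[s]_+=\max\{s,0\}$, and minima and inequalities of vectors are componentwise.

\subsection{Multi-horizon Inputs and Their Costs}
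A \emph{plan} $U$ at $x$ consists of a trunk and branches. The \emph{trunk} is an input sequence $v_0,\dots,v_{N-1}$, with states $y_0=x,y_1,\dots,y_N$. For each $i=1,\dots,m$ and $j=1,\dots,N-1$, there is a \emph{branch} of $N-j$ inputs applied from $y_j$. Its cost $B^i(j)$ is the sum of $L^i$ along the branch plus $F^i$ at its end. The mission costs are
\begin{equation}\label{eq:J}
J^0(x,U)=\sum_{j=0}^{N-1}L^0(y_j,v_j)+F^0(y_N),\qquad
J^i(x,U)=\frac1{N-1}\sum_{j=1}^{N-1}\Big(\sum_{t=0}^{j-1}L^i(y_t,v_t)+B^i(j)\Big).
\end{equation}
An input sequence is \emph{admissible} if it respects the constraints in \eqref{eq:sys}. A trunk must also end in a closed terminal set $\XX_f\subseteq\XX$. A plan is admissible if its trunk and branches are. Let $\XX_N$ be the set of states that have an admissible trunk. Every such trunk extends to an admissible plan, since each branch can copy the rest of the trunk.

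For $w\in\RR^m_{\ge0}$, the feasibility maximization problem is
\begin{equation}\label{eq:ocp}
\min_{U\text{ admissible at }x}\ \Phi(x,U,w),\qquad \Phi(x,U,w)=J^0(x,U)+\sum_{i=1}^m w^iJ^i(x,U).
\end{equation}
For $\XX_f=\XX$, this is problem (4) of \cite{tao}. A weight vector $\alpha$ in the unit simplex with $\alpha^0>0$ corresponds to $w^i=\alpha^i/\alpha^0$.

\subsection{The Earlier Weight Design}\label{sec:earlier}
The design in \cite{tao} uses the baseline weights
\begin{equation}\label{eq:baseline}
\alpha_b^i(x)=\frac{\gamma^i\|x\|}{\max\{\mu,\|x-p^i\|\}}\quad(i\ge1),\qquad \alpha_b^0=1-\sum_{i=1}^m\alpha_b^i .
\end{equation}
At each step it selects either $\alpha_b(x_k)$ or the previous weight vector. It switches permanently to $w=0$ once $\|x_k\|<\delta$ or $\|y_N\|<\delta$. Asymptotic stability is claimed under the following hypotheses.
\begin{itemize}
\item[(T1)] The costs are continuous, with $L^i(p^i,0)=F^i(p^i)=0$. Both are bounded below, and $F^i$ is bounded above, by class $\mathcal K$ functions of $\|x-p^i\|$.
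\item[(T2)] For every $\delta>0$ whose open ball lies in $\XX$, some matrix $K$ makes
$R_K(x):=L^0(x,Kx)+F^0(f(x,Kx))-F^0(x)$ negative for all $x\in\XX$ with $\|x\|\ge\delta$.
\item[(T3)] For the chosen $\delta$ and $K$, we have $\beta>0$ and $\beta R_K(x)\le-(1-\beta)P$ for all $x\in\XX$ with $\|x\|\ge\delta$. Here $\beta$ is the minimum of $\alpha_b^0$ over these states, and
\[
P=\min_{u\in\UU}\ \max_{0\le i\le m,\ x\in\XX}\ \big(L^i(x,u)+F^i(f(x,u))-F^i(x)\big).
\]
\end{itemize}

\section{Backup Plan Constrained MPC Algorithm with Weight Retention}\label{sec:algorithm}
The algorithm uses a terminal feedback $\kappa^0:\XX_f\to\UU$ and maps $\kappa^1,\dots,\kappa^m:\XX\to\UU$. Stability will require nothing of the latter. For $x\in\XX_f$, the \emph{terminal plan} has the trunk generated by $\kappa^0$, and its branches copy the trunk.

We first define the \emph{shift} $U_s$ of an admissible plan $U$. It is a plan at $y_1$, with trunk $v_1,\dots,v_{N-1},\kappa^0(y_N)$. Its branches leave from $y_2,\dots,y_N$. Thus the old branches at $y_1$ are discarded, and new ones are needed at $y_N$. For mission $i$, the branch from $y_j$ is the cheapest admissible one among:
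\begin{itemize}
\item[(a)] the old branch from $y_j$ followed by one step of $\kappa^i$, if $j<N$;
\item[(b)] the sequence generated by $\kappa^i$ from $y_j$;
\item[(c)] the rest of the new trunk.
\end{itemize}

At time $k$, the user requests a weight $r_k\in\RR^m_{\ge0}$, which may depend on the whole past. One choice is $r_k^i=\alpha_b^i(x_k)/\alpha_b^0(x_k)$, for any parameters with $\alpha_b^0>0$ on $\XX$. Algorithm~\ref{alg} first tries to keep the requested weight that is already in use, and then grants as much of the remainder as it can.

\begin{algorithm}[H]
\caption{Backup plan constrained MPC with weight retention, at time $k$}\label{alg}
\textbf{Input:} state $x_k$, request $r_k$, and the data stored at time $k-1$.\\
\textbf{Tuning parameter:} any $\epsilon\in(0,1)$.
\begin{algorithmic}[1]
\IF{$k=0$}
\STATE Let $U_s$ be any admissible plan at $x_0$, and set $w_0=r_0$.
\ELSE
\STATE Let $U_s$ be the shift of $U_{k-1}$, and set $\underline w_k=\min\{w_{k-1},r_k\}$.
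\STATE Let $w_k$ be the last point $w$ on the polygonal path $0\to\underline w_k\to r_k$ such that
\begin{equation}\label{eq:test}
\Phi(x_k,U_s,w)\le V_{k-1}-\epsilon L^0(x_{k-1},u_{k-1}).
\end{equation}
\ENDIF
\STATE Run any solver on \eqref{eq:ocp} with $x=x_k$ and $w=w_k$.
\STATE Let $U_k$ be the admissible plan with the smallest $\Phi(x_k,\cdot,w_k)$ among the solver output, $U_s$, and, if $x_k\in\XX_f$, the terminal plan.
\STATE Set $V_k=\Phi(x_k,U_k,w_k)$ and apply the first trunk input $u_k$ of $U_k$.
\end{algorithmic}
\end{algorithm}

Since $\Phi$ is affine in $w$, line 5 requires at most one scalar linear equation. Line 7 may use the sampling-based solver of \cite{tao} with any number of samples. Choosing weights through an inequality for the shifted cost is an idea of Bemporad and Mu\~noz de la Pe\~na \cite{bemporad}. Here the coefficient of $J^0$ is fixed at one, so that $w=0$ always passes the test. The safeguard in line 8 comes from suboptimal MPC \cite{scokaert,allan}.

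\section{Asymptotic Stability and Sharp Weight Thresholds}\label{sec:stability}
We state the assumptions and bound the change of cost under the shift. We then prove stability of Algorithm~\ref{alg}. Finally, we show that the bound is tight for every periodic weight sequence and derive the thresholds.

\begin{assumption}\label{as:cost}
All $L^i$ and $F^i$ are continuous and nonnegative. There are class $\mathcal K$ functions $\sigma$ and $\sigma_F$ with $L^0(x,u)\ge\sigma(\|x\|)$ on $\XX\times\UU$ and $F^0(x)\le\sigma_F(\|x\|)$ on $\XX_f$.
\end{assumption}

\begin{assumption}\label{as:terminal}
The set $\XX_f$ contains the closed ball of some radius $\rho>0$ about the origin. For all $x\in\XX_f$,
\[
f(x,\kappa^0(x))\in\XX_f,\qquad L^0(x,\kappa^0(x))+F^0(f(x,\kappa^0(x)))\le F^0(x).
\]
\end{assumption}

These are the usual conditions for single-objective MPC \cite{mayne}. By compactness, \eqref{eq:ocp} has a minimizer for every $x\in\XX_N$. The next assumption is used only for quantitative statements about the weights.

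\begin{assumption}\label{as:backup}
For $i=1,\dots,m$, there are constants $0<P^i\le\bar L^i$ and $\bar F^i>0$ with $L^i\le\bar L^i$ on $\XX\times\UU$ and $F^i\le\bar F^i$ on $\XX$. For all $x\in\XX$,
\[
f(x,\kappa^i(x))\in\XX,\qquad L^i(x,\kappa^i(x))+F^i(f(x,\kappa^i(x)))-F^i(x)\le P^i .
\]
\end{assumption}

Such maps and constants exist whenever $\XX$ is control invariant, because the costs are bounded. Hypotheses (T1) and (T2) imply all three assumptions with $\XX_f=\XX_N=\XX$, provided the feedbacks in (T2) respect the constraints, as the argument in \cite{tao} also needs. Indeed, set $\kappa^0(0)=0$. For $x\ne0$, set $\kappa^0(x)=Kx$, using the matrix for some $\delta\le\|x\|$. Then take $\kappa^i=\kappa^0$.

Under Assumption~\ref{as:backup}, define for $w,\tilde w\in\RR^m_{\ge0}$
\begin{align}
H(w,\tilde w)=\frac1{N-1}\sum_{i=1}^m\Big\{&\bar L^i\sum_{n=1}^{N-1}\big[n\tilde w^i-(n-1)w^i\big]_++\tilde w^i\big(\bar F^i+(N-1)P^i\big)\nonumber\\
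&+[\tilde w^i-w^i]_+\sum_{n=1}^{N-2}(\bar F^i+nP^i)\Big\}.\label{eq:H}
\end{align}
Define also the vectors $C_N,M_N\in\RR^m$ by
\begin{equation}\label{eq:CM}
C_N^i=\bar L^i+P^i+\frac{\bar F^i}{N-1},\qquad M_N^i=\frac N2(\bar L^i+P^i)+\bar F^i .
\end{equation}
Summation gives $H(\tilde w,\tilde w)=C_N^\top\tilde w$ and $H(0,\tilde w)=M_N^\top\tilde w$. Since $H$ is nonincreasing in its first argument,
\begin{equation}\label{eq:Hbounds}
0\le H(w,\tilde w)\le M_N^\top\tilde w,\qquad\text{and}\qquad H(w,\tilde w)\le C_N^\top\tilde w\ \text{ if }\tilde w\le w .
\end{equation}

\begin{lemma}\label{lem:shift}
Let Assumptions~\ref{as:cost} and~\ref{as:terminal} hold, and let $U$ be admissible at $x$. Then $U_s$ is admissible at $y_1$, and
\begin{equation}\label{eq:primary}
J^0(y_1,U_s)\le J^0(x,U)-L^0(x,v_0).
\end{equation}
If Assumption~\ref{as:backup} also holds, then for all $w,\tilde w\ge0$,
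\begin{equation}\label{eq:diss}
\Phi(y_1,U_s,\tilde w)\le\Phi(x,U,w)-L^0(x,v_0)+H(w,\tilde w).
\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{as:terminal}, applied at $y_N$, shows that the new trunk is admissible and gives \eqref{eq:primary}. Option (c) is then admissible for every branch.

For \eqref{eq:diss}, fix $i\ge1$ and omit this index on weights and constants. Put $\lambda_n=L^i(y_{N-n},v_{N-n})$. Let $B_n$ and $\tilde B_n$ be the costs of the old and new branches from $y_{N-n}$. They have $n$ and $n+1$ steps, respectively. Counting the occurrences of each trunk step in \eqref{eq:J} gives
\[
(N-1)J^i(x,U)=\sum_{n=1}^{N}(n-1)\lambda_n+\sum_{n=1}^{N-1}B_n,\qquad
(N-1)J^i(y_1,U_s)=\sum_{n=1}^{N-1}n\lambda_n+\sum_{n=0}^{N-2}\tilde B_n .
\]
By Assumption~\ref{as:backup}, options (a) and (b) are admissible. They cost at most $B_n+P$ and $\bar F+(n+1)P$, respectively. Hence $\tilde B_0\le\bar F+P$. For $1\le n\le N-2$, we have $\tilde B_n\le P+\min\{B_n,\bar F+nP\}$, so
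\[
\tilde w\tilde B_n-wB_n\le\tilde wP+(\tilde w-w)\min\{B_n,\bar F+nP\}\le\tilde wP+[\tilde w-w]_+(\bar F+nP).
\]
Also $(n\tilde w-(n-1)w)\lambda_n\le\bar L[n\tilde w-(n-1)w]_+$. Add these bounds and drop the nonpositive terms $-w(N-1)\lambda_N$ and $-wB_{N-1}$. This bounds $\tilde wJ^i(y_1,U_s)-wJ^i(x,U)$ by the $i$th term of \eqref{eq:H}. Summing over $i$ and adding \eqref{eq:primary} proves \eqref{eq:diss}.
\end{proof}

We call the origin \emph{asymptotically stable on $\XX_N$} if, for every $e>0$, there are $e'>0$ and $k_e$ with the following property. Every closed-loop trajectory from $\XX_N$ satisfies $\|x_k\|<e$ for $k\ge k_e$, and does so for all $k$ if $\|x_0\|\le e'$. We use a standard Lyapunov criterion.

\begin{lemma}\label{lem:lyap}
Let $\phi:\XX\to\RR_{\ge0}$ be continuous and positive away from the origin, and let $\bar\sigma$ be of class $\mathcal K$. Suppose that along every closed-loop trajectory from $\XX_N$ there are numbers $W_k$ with
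\[
0\le W_k\le\bar\sigma(\|x_k\|),\qquad W_{k+1}\le W_k-\phi(x_k).
\]
Then the origin is asymptotically stable on $\XX_N$.
\end{lemma}

\begin{proof}
It suffices to consider small $e$. Let $\phi_e>0$ be the minimum of $\phi$ on $\{x\in\XX:\|x\|\ge e\}$. Choose $e'\in(0,e)$ with $\bar\sigma(e')<\phi_e$. If $\|x_k\|\le e'$, then $\phi(x_j)\le W_j\le W_k<\phi_e$ for all $j\ge k$, and so $\|x_j\|<e$. Such a time $k$ occurs within $\max_{\XX}\bar\sigma(\|x\|)/\phi_{e'}$ steps.
\end{proof}

\subsection{Stability Without a Smallness Condition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:terminal} hold. Let the requests satisfy $\|r_k\|_1\le\sigma_r(\|x_k\|)$ for some class $\mathcal K$ function $\sigma_r$, however large. Then Algorithm~\ref{alg} has the following properties, whatever the solver returns.
\begin{enumerate}
\item[(i)] For every $x_0\in\XX_N$, it is defined at all times and satisfies the constraints.
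\item[(ii)] The origin is asymptotically stable on $\XX_N$, and $\sum_{k\ge0}L^0(x_k,u_k)\le V_0/\epsilon$.
\item[(iii)] If $r_0^i,\dots,r_k^i>0$, then $w_k^i>0$.
\item[(iv)] Let Assumption~\ref{as:backup} also hold, and let $k\ge1$. Then $w_k=r_k$ whenever $H(w_{k-1},r_k)\le(1-\epsilon)L^0(x_{k-1},u_{k-1})$. In all cases,
\begin{equation}\label{eq:floor}
C_N^\top w_k\ \ge\ \min\big\{C_N^\top\underline w_k,\ (1-\epsilon)L^0(x_{k-1},u_{k-1})\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:floor} limits how far the algorithm can cut a weight that is in use and still requested. Since $C_N\le C_2$, this floor does not deteriorate as the horizon grows. The proof splits the primary decrease \eqref{eq:primary} in two. A fraction $\epsilon$ ensures convergence, and the rest pays for the alternative missions.

\begin{proof}
Write $\ell_k=L^0(x_k,u_k)$. If $U_{k-1}$ is admissible, then so is $U_s$, and \eqref{eq:primary} gives
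\begin{equation}\label{eq:zero}
\Phi(x_k,U_s,0)\le J^0(x_{k-1},U_{k-1})-\ell_{k-1}\le V_{k-1}-\ell_{k-1}.
\end{equation}
Thus $w=0$ satisfies \eqref{eq:test}. The left side of \eqref{eq:test} is continuous and nondecreasing along the path in line 5, so $w_k$ exists. Line 8 then returns an admissible plan. Induction proves (i).

Lines 5 and 8 give $V_{k+1}\le V_k-\epsilon\ell_k$. Summation yields the cost bound in (ii). Let $\bar J$ bound $J^0,\dots,J^m$ over all admissible plans. If $x_k\in\XX_f$, the terminal plan has $J^0\le F^0(x_k)$. Otherwise $\|x_k\|>\rho$. In either case,
\begin{equation}\label{eq:upper}
V_k\le\sigma_F(\|x_k\|)+\bar J\big(\|x_k\|/\rho+\|w_k\|_1\big).
\end{equation}
Since $w_k\le r_k$, Lemma~\ref{lem:lyap} applies with $W_k=V_k$ and $\phi(x)=\epsilon\sigma(\|x\|)$. This proves (ii).

For (iii), use induction, starting from $w_0=r_0$. If $r^i_{k-1}>0$, then $x_{k-1}\ne0$ and $\ell_{k-1}>0$. By \eqref{eq:zero}, the test \eqref{eq:test} is strict at $w=0$. Hence $w_k\ge\tau\underline w_k$ for some $\tau>0$, and $\underline w_k^i>0$ by the induction hypothesis.

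For (iv), inequality \eqref{eq:diss} reads
\[
\Phi(x_k,U_s,w)\le V_{k-1}-\ell_{k-1}+H(w_{k-1},w).
\]
Taking $w=r_k$ proves the first claim. If $w_k\ge\underline w_k$, then \eqref{eq:floor} is immediate. Otherwise line 5 stops before $\underline w_k$. Then $w_k\le w_{k-1}$, and \eqref{eq:test} holds with equality. The last display and \eqref{eq:Hbounds} give $(1-\epsilon)\ell_{k-1}\le H(w_{k-1},w_k)\le C_N^\top w_k$.
\end{proof}

\subsection{Sharp Thresholds}
Fix a compact convex set $\XX$ with the origin in its interior, and nonzero destinations $p^1,\dots,p^m\in\XX$. Fix also the horizon $N$, the function $\sigma$, and the constants of Assumption~\ref{as:backup}. Let $\mathcal C$ be the class of all problems $(\UU,f,L^i,F^i)$ with $\XX_f=\XX$ that satisfy Assumptions~\ref{as:cost}--\ref{as:backup} with these data and also satisfy (T1) and (T2). The examples below therefore lie within the setting of \cite{tao}.

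\begin{theorem}\label{thm:cycle}
Let $T\ge1$. Let $a_0,\dots,a_{T-1}$ be distinct points of $\XX\setminus\{p^0,\dots,p^m\}$, and let $w_0,\dots,w_{T-1}\in\RR^m_{\ge0}$. With indices modulo $T$, put
\[
\Delta=\frac1T\sum_{k=0}^{T-1}\big(H(w_k,w_{k+1})-\sigma(\|a_k\|)\big).
\]
If $\Delta<0$, there is no problem in $\mathcal C$ for which, for every $k$, a minimizer of \eqref{eq:ocp} at $(a_k,w_k)$ moves the state to $a_{k+1}$. If $\Delta>0$, there is a problem in $\mathcal C$ for which, for every $k$, every minimizer does so.
\end{theorem}

For the second claim, we attach to each $a_k$ an exit route to the origin on which the estimates of Lemma~\ref{lem:shift} are tight. We then price these routes so that the controller always prefers to exit one step later. Constructing a system to show that an MPC estimate is tight follows the approach of Gr\"une \cite{gruene09} for MPC without terminal conditions.

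\begin{proof}
Suppose that minimizers generate the cycle, and let $V_k$ be the optimal value at $(a_k,w_k)$. By \eqref{eq:diss}, $V_{k+1}\le V_k-\sigma(\|a_k\|)+H(w_k,w_{k+1})$. Summing around the cycle gives $\Delta\ge0$. This proves the first claim. Now let $\Delta>0$.

\emph{Step 1: a finite system.} Put $s_{k,N-1}=a_k$ and $s_{k,0}=0$. Choose further points $s_{k,n}$, for $1\le n\le N-2$, and $o_k$ in $\XX$. They are to be distinct from each other, from the cycle, and from all destinations. Let $\mathcal S$ be the finite set of all $s_{k,n}$ and $o_k$. Let $\UU=\{0,1,2,3,4\}$, and call its nonzero elements \textsf{hold}, \textsf{next}, \textsf{exit}, and \textsf{divert}. For $i\ge1$, define
\[
\chi_k^i=\begin{cases}1&\text{if }w_k^i>w_{k-1}^i,\\0&\text{otherwise,}\end{cases}\qquad
\lambda_{k,n}^i=\begin{cases}\bar L^i&\text{if }nw_k^i>(n-1)w_{k-1}^i,\\0&\text{otherwise.}\end{cases}
\]
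The table specifies the dynamics and running costs on $\mathcal S\times\UU$. The numbers $E_k$ and $\Omega$ are chosen in Step 3.
\begin{center}
\begin{tabular}{llcc}
\hline\hline
State and input&Successor&$L^0$&$L^i$\\\hline
$(a_k,\textsf{next})$&$a_{k+1}$&$\sigma(\|a_k\|)$&$0$\\
$(s_{k,n},\textsf{exit})$, $1\le n\le N-1$&$s_{k,n-1}$&$E_k/(N-1)$&$\lambda^i_{k,n}$\\
$(s_{k,n},\textsf{divert})$, $1\le n\le N-2$&$s_{k,n-1}$, or $o_k$ if $n=1$&$\Omega$&$\chi_k^iP^i$\\
$(0,0)$&$0$&$0$&$P^i$\\
$(s,\textsf{hold})$, $s\in\mathcal S$&$s$&$\Omega$&$P^i$\\
any other pair&$0$&$\Omega$&$P^i$\\\hline\hline
\end{tabular}
\end{center}
For $i\ge1$, set $F^i(a_k)=0$ and $F^i(o_k)=\chi_k^i\bar F^i$, and set $F^i=\bar F^i$ elsewhere on $\mathcal S$. Set $F^0=2L^0(\cdot,0)$.

\emph{Step 2: the costs of the alternative missions.} At $a_{k-1}$, consider the trunk that applies \textsf{next} once and then \textsf{exit} $N-1$ times. Let the branches from $a_k$ repeat \textsf{next}, at zero cost. Let the other branches repeat \textsf{divert}. For this plan, $\sum_iw_{k-1}^iJ^i$ equals
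\[
Y_k=\frac1{N-1}\sum_{i=1}^mw_{k-1}^i\Big\{\sum_{n=1}^{N-1}(n-1)\lambda_{k,n}^i+\chi_k^i\sum_{n=1}^{N-2}(\bar F^i+nP^i)\Big\}.
\]

At $a_k$, consider the \emph{direct trunk}, which applies \textsf{exit} $N-1$ times and then $0$. Its branch from the origin costs $\bar F^i+P^i$. Its branch from $s_{k,n}$, for $1\le n\le N-2$, has $n+1$ steps and cannot return to the cycle. There are two cases.
\begin{itemize}
\item If $\chi_k^i=1$, then $\lambda^i_{k,n'}=\bar L^i\ge P^i$ for all $n'$. Every step of the branch costs at least $P^i$, and its terminal cost is $\bar F^i$.
\item If $\chi_k^i=0$, at most $n$ of its steps come from the second and third rows of the table. At least one step therefore costs $P^i$.
\end{itemize}
In both cases, the branch costs at least $P^i+\chi_k^i(\bar F^i+nP^i)$. For every plan with the direct trunk, $\sum_iw_k^iJ^i$ is thus at least
\[
Z_k=\frac1{N-1}\sum_{i=1}^mw_k^i\Big\{\sum_{n=1}^{N-1}n\lambda_{k,n}^i+\bar F^i+(N-1)P^i+\chi_k^i\sum_{n=1}^{N-2}(\bar F^i+nP^i)\Big\}.
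\]
The definitions of $\chi$ and $\lambda$ give $Z_k-Y_k=H(w_{k-1},w_k)$.

\emph{Step 3: the primary costs.} Define
\[
G_{k+1}=G_k+H(w_k,w_{k+1})-\sigma(\|a_k\|)-\Delta,\qquad E_k=G_k-Z_k,\qquad\Omega=\max_kG_k .
\]
By the definition of $\Delta$, we have $G_T=G_0$. Choose $G_0$ so large that every $E_k/(N-1)$, and hence $\Omega$, is at least $\max_\XX\sigma(\|x\|)$. At $(a_k,w_k)$, the first plan of Step 2 has total cost
\[
\sigma(\|a_k\|)+E_{k+1}+Y_{k+1}=\sigma(\|a_k\|)+G_{k+1}-H(w_k,w_{k+1})=G_k-\Delta .
\]
A trunk that does not start with \textsf{next} either contains a step of primary cost $\Omega\ge G_k$ or is the direct trunk. In the latter case, the total cost is at least $E_k+Z_k=G_k$. Every minimizer therefore starts with \textsf{next}, and the cost gap is at least $\Delta$.

\emph{Step 4: extension to $\XX$.} For $s\in\mathcal S$, choose continuous functions $\psi_s:\RR^{n_x}\to[0,1]$ with $\psi_s(s)=1$. Their supports are to be pairwise disjoint and to avoid $p^1,\dots,p^m$. Put $f(x,\textsf{hold})=x$, and put $f(x,u)=\sum_s\psi_s(x)f(s,u)$ for the other inputs. By convexity, $f$ maps $\XX\times\UU$ into $\XX$. Piecewise linear interpolation extends it continuously to all real $u$. For small $\eta>0$, define
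\begin{align*}
L^0(x,u)&=\max\Big\{\sigma(\|x\|),\sum_s\psi_s(x)L^0(s,u)\Big\},&F^0(x)&=2L^0(x,0),\\
L^i(x,u)&=\max\Big\{\eta\|x-p^i\|,\sum_s\psi_s(x)L^i(s,u)\Big\},&F^i(x)&=\max\Big\{\eta\|x-p^i\|,\sum_s\psi_s(x)F^i(s)\Big\},
\end{align*}
where the sums use the values of Step 1.

These functions are continuous and vanish at the required points, so Assumption~\ref{as:cost} and (T1) hold on the compact set $\XX$. Since $f(x,0)=0$, Assumption~\ref{as:terminal} and (T2) hold with the zero feedback. Assumption~\ref{as:backup} holds with $\kappa^i=\textsf{hold}$ once $\eta\operatorname{diam}\XX\le\min_i\min\{P^i,\bar F^i\}$. Plans starting in $\mathcal S$ remain in $\mathcal S$, and their costs change by $O(\eta)$, uniformly. The gap of Step 3 thus remains positive for small $\eta$.
\end{proof}

Now let $r:\XX\to\RR^m_{\ge0}$ be any continuous weight profile with $r(0)=0$. Consider MPC with exact minimizers of \eqref{eq:ocp} and one of two rules:
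\begin{align*}
&\text{memoryless:}&&w_k=r(x_k),&&D:=M_N;\\
&\text{running minimum:}&&w_k=\min\{r(x_0),\dots,r(x_k)\},&&D:=C_N .
\end{align*}

\begin{theorem}\label{thm:threshold}
For either rule, with its vector $D$, the following statements hold.
\begin{enumerate}
\item[(i)] If $D^\top r(x)<\sigma(\|x\|)$ for all $x\in\XX\setminus\{0\}$, then the origin is asymptotically stable on $\XX_N$ for every problem satisfying Assumptions~\ref{as:cost}--\ref{as:backup}. Convexity of $\XX$ is not needed here.
\item[(ii)] If $D^\top r(a)>\sigma(\|a\|)$ at a single point $a\in\XX$, then some problem in $\mathcal C$ has a closed-loop trajectory of period at most two that avoids the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:shift} gives recursive feasibility. For both rules, \eqref{eq:Hbounds} gives $H(w_k,w_{k+1})\le D^\top r(x_{k+1})$. Let $V_k$ be the optimal value, and put
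\[
W_k=V_k-D^\top r(x_k),\qquad\phi(x)=\sigma(\|x\|)-D^\top r(x).
\]
By \eqref{eq:diss}, $W_{k+1}\le V_k-\sigma(\|x_k\|)=W_k-\phi(x_k)$. Since $V_k\ge\sigma(\|x_k\|)$, we have $0\le W_k\le V_k$. The bound \eqref{eq:upper} holds for minimizers, and $\|w_k\|_1\le\sigma(\|x_k\|)/\min_iD^i$. Lemma~\ref{lem:lyap} applies.

(ii) By continuity, we may assume that $a$ is not a destination. For the running minimum, apply Theorem~\ref{thm:cycle} with $T=1$, $a_0=a$, and $w_0=r(a)$. Then $\Delta=C_N^\top r(a)-\sigma(\|a\|)>0$. For the memoryless rule, take $T=2$ and $a_0=a$. Take a nonzero $a_1$ near the origin, and let $w_k=r(a_k)$. As $a_1\to0$,
\[
2\Delta\ \to\ H(0,r(a))+H(r(a),0)-\sigma(\|a\|)=M_N^\top r(a)-\sigma(\|a\|)>0 .
\]
Theorem~\ref{thm:cycle} therefore applies when $a_1$ is small enough.
\end{proof}

By \eqref{eq:CM}, $\tfrac N2C_N\le M_N\le(N-1)C_N$. Storing one weight vector thus enlarges the worst-case threshold by a factor between $N/2$ and $N-1$. Both thresholds involve $\bar L^i$ and $\bar F^i$, which do not appear in (T3).

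\begin{remark}[Optimality of the floor]
The factor $1-\epsilon$ in \eqref{eq:floor} can be arbitrarily close to one, and no factor $\theta>1$ is possible. To see this, consider any weight rule with $w_0=r_0$ and $w_k\le r_k$ that satisfies \eqref{eq:floor} with the factor $\theta$. Request a continuous profile with $C_N^\top r(x)=\theta\sigma(\|x\|)$. Take the problem of Theorem~\ref{thm:cycle} with $T=1$ and $w_0=r(a_0)$, and use exact minimizers. Since $L^0(a_0,\textsf{next})=\sigma(\|a_0\|)$, induction gives $x_k=a_0$ and $w_k=r(a_0)$ for all $k$. The rule does not stabilize this problem.
\end{remark}

\section{Exponential Stability Uniformly in the Horizon}\label{sec:uniform}
In the construction above, a trajectory cannot pass from one exit route to another, so a small weight accumulates over the whole horizon. We now show that the factor $1/N$ disappears when trajectories can be joined near the origin.

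Write $z=(x,u)$. Let $Q_n^0(x)$ be the least primary cost of an admissible $n$-step trunk from $x$. For $i\ge1$, let $Q_n^i(x)$ be the least cost of an admissible $n$-step branch from $x$. These values are infinite when no such sequence exists.

\begin{assumption}\label{as:join}
There are constants $c_1,\dots,c_4>0$ and $\rho_1\in(0,\rho]$, an integer $d\ge1$, and $b\in\{0,1\}$ with the following properties.
\begin{enumerate}
\item[(a)] $L^0(z)\ge c_1\|z\|^2$ on $\XX\times\UU$, and $F^0(x)\le c_2\|x\|^2$ on $\XX_f$.
\item[(b)] Suppose that $\|y\|,\|y'\|\le\rho_1$, and that $y$ and $y'$ are reached from a common state in $t$ and $t+d$ admissible steps, for some $t\ge0$. Then an admissible $d$-step sequence steers $y$ to $y'$ with primary running cost at most $c_3(\|y\|^2+\|y'\|^2)$.
\item[(c)] For $i,n\ge1$, we have $|L^i(z)-L^i(0)|\le c_4\|z\|^b$, and $|Q_n^i(x)-Q_n^i(0)|\le nc_4\|x\|^b$ wherever $Q_n^i(x)$ is finite. Here $0^0=1$.
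\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:verify}
Let Assumptions~\ref{as:cost}, \ref{as:terminal}, and \ref{as:join}(a) hold. Let $0$ be interior to $\UU$, and let $L^0(z)=O(\|z\|^2)$ near the origin.
\begin{enumerate}
\item[(i)] If $f$ is $C^1$ near the origin and its linearization is controllable, then Assumption~\ref{as:join} holds with $b=0$.
\item[(ii)] If $f$ is linear, and $\XX$, $\UU$, and the costs of the alternative missions are convex, then Assumption~\ref{as:join} holds with $b=1$. Controllability is not required.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $d=n_x$. In case (i), the derivative of the $d$-step map with respect to the inputs is surjective at the origin. The implicit function theorem gives inputs of size $O(\|y\|+\|y'\|)$ that steer $y$ to $y'$. In case (ii), write $f(x,u)=Ax+Bu$. Since $y$ and $y'$ come from a common state, $y'-A^dy$ lies in the reachable subspace of $(A,B)$. The least-norm steering inputs obey the same bound. In both cases, the inputs and intermediate states are admissible for small $\rho_1$, and (b) follows.

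Let $R=\max_{i\ge1}(\max L^i+\max F^i)$. Then $0\le L^i\le R$, and $0\le Q_n^i/n\le R$ wherever it is finite. This gives (c) with $b=0$.

Next, suppose that a convex function $g$ takes values in $[0,R]$ on a convex set containing the closed ball of radius $\varrho$ about $0$. Then $|g(z)-g(0)|\le R\|z\|/\varrho$. Inside the ball, this follows from convexity along rays and from $g(z)+g(-z)\ge2g(0)$. Outside the ball it is trivial. In case (ii), both $L^i$ and $Q_n^i/n$ are convex, and $Q_n^i$ is finite on $\XX_f$. Hence (c) holds with $b=1$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let Assumptions~\ref{as:cost}, \ref{as:terminal}, and~\ref{as:join} hold. Fix $\bar V>0$, and put $\Gamma=\max\{c_2,\bar V/\rho^2\}/c_1$. There is a constant $c>0$, independent of $N$, with the following property. For every $N\ge2$, every $x_0$ with $Q_N^0(x_0)\le\bar V$, and every choice of weights with
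\[
\|w_k\|_1\le c\,\|x_k\|^{2-b},
\]
MPC with exact minimizers of \eqref{eq:ocp} is recursively feasible and satisfies
\[
\|x_k\|^2\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^k\|x_0\|^2 .
\]
If $\XX_f=\XX$, the choice $\bar V=\max_\XX F^0$ covers every $x_0\in\XX$.
\end{theorem}

The proof changes only an initial part of the optimal trunk, so that the costs at all later prediction steps cancel. Splicing near an equilibrium is familiar from turnpike arguments in economic MPC \cite{gruene13}. We choose the splicing time so that its length is paid for by the primary cost already incurred.

\begin{proof}
Divide all costs by $c_1$, so that $c_1=1$. By Assumption~\ref{as:terminal}, $\|x\|^2\le Q_n^0(x)\le F^0(x)\le c_2\|x\|^2$ on $\XX_f$ for all $n\ge1$. In particular, $c_2\ge1$. Fix $x$ with $Q:=Q_N^0(x)\le\bar V$, and write $\ell=\|x\|^2$. Considering $\|x\|\le\rho$ and $\|x\|>\rho$ separately gives $\ell\le Q\le\Gamma\ell$.

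Let $z_j=(y_j,v_j)$ be the trunk of a minimizer for a weight with $\|w\|_1\le c\|x\|^{2-b}$. It suffices to prove
\begin{equation}\label{eq:goal}
Q_N^0(y_1)\le Q-\ell/2 .
\end{equation}
Indeed, this makes the sublevel set invariant and contracts $Q_N^0$ by the factor $1-1/(2\Gamma)$. If $x=0$, then $w=0$ and $Q=0$, so $y_1=0$. Assume from now on that $\ell>0$.

\emph{Step 1: elimination of the branches.} Put $g_0^i=L^i$ and
\[
g_j^i(y,v)=\frac{(N-1-j)L^i(y,v)+Q_{N-j}^i(y)}{N-1},\qquad1\le j\le N-1 .
\]
These functions are finite along every admissible trunk. Put $h_j(z)=\sum_iw^i(g_j^i(z)-g_j^i(0))$. Minimizing over the branches in \eqref{eq:J} shows that our trunk minimizes $J^0+\sum_{j<N}h_j(z_j)$ among admissible trunks. By Assumption~\ref{as:join}(c), with $\eta=2cc_4$,
\begin{equation}\label{eq:pert}
|h_j(z)|\le\eta\|x\|^{2-b}\|z\|^b\le\eta\big(\ell+L^0(z)\big).
\end{equation}

\emph{Step 2: the splicing time.} Put $c_5=c_3(c_2+1)$. Fix $\xi>0$, independently of $N$ and $x$, such that
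\[
c_2\xi\max_{y\in\XX}\|y\|^2\le\rho_1^2,\qquad(c_2+c_5)\xi\le\tfrac14 .
\]
Let $\bar y_j$ be the states of a trunk attaining $Q$. Let $t$ be the first $j<N$ with $\|\bar y_j\|^2\le\xi\ell$, and let $t=N$ if there is none. Since $t\xi\ell\le Q$, we have $t\le\Gamma/\xi$. If $t<N$, then $\bar y_t\in\XX_f$, and optimality of the tail gives
\begin{equation}\label{eq:tail}
\|\bar y_j\|^2\le Q^0_{N-t}(\bar y_t)\le c_2\xi\ell\qquad(t\le j<N).
\end{equation}

Let $\tau$ be the first $j$ with $t+d\le j<N$ and $\|y_j\|^2\le\xi\ell$, and let $\tau=N$ if there is none. Let $S=\sum_{j<\tau}L^0(z_j)$, with $F^0(y_N)$ added if $\tau=N$. Then $S\ge(\tau-t-d)\xi\ell$, so
\begin{equation}\label{eq:length}
\tau\ell\le S/\xi+(\Gamma/\xi+d)\ell .
\end{equation}

\emph{Step 3: comparison.} If $\tau<N$, form a comparison trunk as follows. Follow $\bar y$ until time $\tau-d$, steer to $y_\tau$ in $d$ steps, and continue along the original trunk. This is possible by \eqref{eq:tail} and Assumption~\ref{as:join}(b). If $\tau=N$, use the trunk $\bar y$ itself. In both cases, the quantity corresponding to $S$ for the comparison trunk is at most $Q+c_5\xi\ell$. All remaining costs of the two trunks agree. Optimality and \eqref{eq:pert} give
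\[
(1-\eta)S\le(1+\eta)(Q+c_5\xi\ell)+2\eta\tau\ell .
\]
Inserting \eqref{eq:length}, we obtain
\[
(1-\eta-2\eta/\xi)S\le(1+\eta)(Q+c_5\xi\ell)+2\eta(\Gamma/\xi+d)\ell .
\]
Since $Q\le\Gamma\ell$, a sufficiently small $\eta$, depending only on $\Gamma$, $\xi$, $c_5$, and $d$, ensures that $S\le Q+c_5\xi\ell+\ell/4$. This fixes $c=\eta/(2c_4)$.

Finally, $y_\tau\in\XX_f$. Starting from $y_1$, follow the original trunk to $y_\tau$ and then apply $\kappa^0$. This gives
\[
Q_N^0(y_1)\le S-L^0(z_0)+c_2\xi\ell\le Q-\ell+\ell/4+(c_2+c_5)\xi\ell\le Q-\ell/2,
\]
which is \eqref{eq:goal}.
\end{proof}

In the linear convex case, Theorem~\ref{thm:uniform} covers the baseline weights \eqref{eq:baseline} whenever $\sum_i\gamma^i/\mu$ is below a constant independent of $N$. These weights can then be used directly, with no selection rule and no second phase.

\section{Illustrative Example}\label{sec:example}
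The following example can be solved exactly. It refutes the stability theorem of \cite{tao} as stated, and it shows that the linear order in Theorem~\ref{thm:uniform} is optimal. Fix any $N\ge2$, and put $\delta=2^{-N}$ and $q=\delta^2/48$. Take
\begin{gather*}
x_{k+1}=x_k+u_k,\qquad\XX=\XX_f=\UU=[-1,1],\qquad m=1,\qquad p^1=1,\\
L^0=qx^2+u^2,\qquad F^0=x^2,\qquad L^1=3\big(q(x-1)^2+u^2\big),\qquad F^1=3(x-1)^2 .
\end{gather*}

\subsection{Solution of the Feasibility Maximization Problem}
Define $S_0=1$, $\theta_n=S_n/(1+S_n)$, and $S_{n+1}=q+\theta_n$. By induction, $0<\theta_n\le1/2$. For all real $e$ and $u$,
\[
qe^2+u^2+S_n(e+u)^2=S_{n+1}e^2+(1+S_n)(u+\theta_ne)^2 .
\]
Apply this identity along each trajectory in \eqref{eq:J}, with $e$ the state minus the relevant destination. Up to a term independent of the plan, $\Phi$ becomes a sum of squares. With $n=N-1-j$, trunk step $j$ contributes
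\[
(1+S_n)\big[(v_j+\theta_ny_j)^2+\omega_j(v_j+\theta_ny_j-\theta_n)^2\big],\qquad\omega_j=3w\,\frac{N-1-j}{N-1}.
\]
The minimum over $v_j$ does not depend on $y_j$. It is attained exactly when
\begin{equation}\label{eq:trunk}
y_{j+1}=(1-\theta_n)y_j+\theta_n\frac{\omega_j}{1+\omega_j}.
\end{equation}
The squares belonging to the branches vanish under the inputs $\theta_n(1-y)$. For $x\in[0,1]$, all resulting states lie in $[0,1]$ and all inputs lie in $[-1,1]$. This plan is thus admissible, and every minimizer of \eqref{eq:ocp} has the trunk \eqref{eq:trunk}.

\subsection{Consequences}
Choose $K=-1/2$, $\gamma^1=1$, and $\mu=2$ in Section~\ref{sec:earlier}. Then $\alpha_b^1(x)=|x|/2$ and $\beta=1/2$. Hypothesis (T1) is clear. The feedback $Kx$ respects the constraints and gives $R_K(x)=(q-\tfrac12)x^2$, so (T2) holds. Taking $u=0$ in the definition of $P$ gives $P\le12q=\delta^2/4$. Hence $R_K(x)\le-\delta^2/4\le-P$ for $|x|\ge\delta$, which is (T3).

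Start the algorithm of \cite{tao} at $x_0=1/2$ with its baseline weight $\alpha=(3/4,1/4)$, and use exact minimizers, as in its analysis. Then $w=1/3$ and $\omega_0=1$, so \eqref{eq:trunk} gives $y_1=1/2$. Moreover, $y_{j+1}\ge y_j/2$, so $y_N\ge2^{-N}=\delta$. The switch to $w=0$ does not occur. At the next step, the baseline weight and the previous weight coincide. By induction,
\[
x_k=1/2\qquad\text{for all }k\ge0,
\]
although all hypotheses of \cite[Theorem 3]{tao} hold.

The difficulty is the shift in \cite[Eq.~(8)]{tao}, which advances each alternative sequence separately. The sequence that left the trunk at $y_1$ then need not share the first input of the new trunk. The result is not a plan, and its cost need not bound the next optimal value. Lemma~\ref{lem:shift} accounts for replacing that branch. With the same baseline request, $r(x)=|x|/(2-|x|)$, Algorithm~\ref{alg} makes the origin asymptotically stable on $[-1,1]$ by Theorem~\ref{thm:main}.

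Finally, the example satisfies Lemma~\ref{lem:verify}(ii). By \eqref{eq:trunk}, every $x\in(0,1)$ is a closed-loop equilibrium for the weight $w=x/(3(1-x))$. For $b=1$, the bound $c\|x\|$ in Theorem~\ref{thm:uniform} therefore cannot be replaced by any bound whose ratio to $\|x\|$ tends to infinity at the origin.

\section{Conclusion}
Under standard conditions on the primary mission alone, backup plan constrained MPC can be stabilized through its weights, with an inexact solver and without discarding the alternative missions. For exact minimization and given cost bounds, the worst-case thresholds for memoryless and running-minimum weights are given by $M_N$ and $C_N$ in \eqref{eq:CM}. The case of equality is left open. An individual system may tolerate larger weights, and quadratic growth together with local steering removes the dependence on the horizon. All results concern the nominal model. Disturbances and hard reachability requirements for the alternative destinations remain to be treated.

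\end{document}
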